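\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pb}{\bar\Phi}

\title{Conditionalized multiple testing of interval hypotheses\\ under arbitrary correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many null $p$-values are stochastically larger than uniform, the Bonferroni procedure gains power if one discards the $p$-values above a threshold $\lambda$ and corrects only for the rest. Ellis, Pecanka and Goeman proved that this conditionalized procedure controls the family-wise error rate (FWER) under independence, and showed that it can fail under negative correlation. We show that for jointly normal test statistics such gains require no assumption on the correlations. First, the number of hypotheses in the Bonferroni and Holm procedures may be replaced by the smooth count $\sum_j\exp(\theta Z_j-\theta^2/2)$, provided that a rejected statistic exceeds a mild fixed minimum. This controls the FWER for every number of hypotheses and every correlation matrix, with no adjustment of the level. Second, if the divisor of the original conditionalized procedure is kept at or above $k$, its worst-case FWER over all dimensions, means and correlation matrices tends to $1-e^{-\alpha}<\alpha$ as $k\to\infty$. This remains true when $\lambda$ is chosen from an interval $[\lambda_0,1]$ after seeing the data.
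\end{abstract}

\section{Introduction}

A true interval hypothesis whose parameter lies well inside the interval is very unlikely to be rejected, yet the Bonferroni correction counts it in full. Ellis, Pecanka and Goeman (2020) call the $p$-values of such hypotheses \emph{inflated}. They, and also Zhao, Small and Su (2019), proposed to drop the $p$-values above a threshold $\lambda$ and to test the others after dividing them by $\lambda$. Combined with the Bonferroni correction this gives the \emph{conditionalized Bonferroni procedure} (CBP).

A main attraction of the Bonferroni correction is that it needs no knowledge of the dependence, and the CBP loses this property. Ellis et al.\ prove FWER control under independence, for some positively dependent models, and asymptotically when the fraction of retained $p$-values converges to a constant. Zhao et al.\ prove asymptotic control for equicorrelated normal statistics. Ellis et al.\ also give a counterexample with negative correlation, and they confine their conjecture of general validity to positive correlations. However, negative correlations are built into many problems with inflated $p$-values. They occur (1) when institutions are compared with their overall average, (2) when an ordering of means is checked by pairwise comparisons, and (3) when both ends of an interval hypothesis are tested.

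Other methods do not fill this gap. The false discovery rate procedures of Tian and Ramdas (2019) and Seo et al.\ (2025) are designed for independent statistics. Most tests of moment inequalities that adapt to slack inequalities need a known or consistently estimable joint distribution (Andrews and Soares, 2010; Chen and Szroeter, 2014; Romano, Shaikh and Wolf, 2014; Cox and Shi, 2023). The self-normalized two-step test of Chernozhukov, Chetverikov and Kato (2019) does not. However, it spends part of the level on selection, and among $m$ statistics it discards only those below a cut-off of order $-\sqrt{\log m}$. It therefore gains essentially nothing from hypotheses that lie a bounded number of standard errors inside the null.

In this paper we remove all assumptions on the correlations in the normal model, in two ways. Theorem~\ref{thm:exact} shows that a smooth form of conditionalization, with an exponential weight in place of the cut-off, is valid in finite samples for every correlation matrix. Theorem~\ref{thm:cbp} shows that the CBP itself is valid for every correlation matrix once its divisor is bounded below by a constant that does not depend on $m$. The second theorem also addresses the choice of $\lambda$, which Ellis et al.\ left open: the analyst may use the most favourable value in any fixed range $[\lambda_0,1]$.

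Both results rest on the positive semidefiniteness of correlation matrices. A large statistic can make its own rejection easier by pushing other statistics out of the count, but it is impossible for all statistics to do this to each other to any great extent.

We first define the procedures, and then treat finitely many hypotheses and large testing problems in turn. Counterexamples mark the limits of both theorems. We close with results on power and some examples. All proofs are in the Appendix.

\section{Definition of the procedures}

Let $Z=(Z_1,\ldots,Z_m)'\sim N(\mu,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an unknown, possibly singular, correlation matrix. We test $H_i:\mu_i\le0$ at level $\alpha\in(0,1)$, and $\T$ is the index set of the true hypotheses. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\Pb=1-\Phi$, $z_t=\Pb^{-1}(t)$ and $p_i=\Pb(Z_i)$.

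With $R(\lambda)=\sum_j\mathbf 1\{p_j\le\lambda\}$, the CBP rejects $H_i$ if $p_i\le\alpha\lambda/(R(\lambda)\vee1)$. It belongs to a larger family. Call a nonnegative nondecreasing function $h$ with $\int h\varphi=1$ a \emph{weight}, fix a constant $\zeta$, and reject $H_i$ if
\begin{equation}\label{eq:rule}
Z_i\ge\zeta\qquad\text{and}\qquad p_i\sum_{j=1}^m h(Z_j)\le\alpha .
\end{equation}
On average, a hypothesis with $\mu_j=0$ contributes one to the sum, and a hypothesis with $\mu_j<0$ contributes at most one. The CBP has $\zeta=z_\lambda$ and $h(x)=\lambda^{-1}\mathbf 1\{x\ge z_\lambda\}$. This weight is the likelihood ratio obtained by conditioning $N(0,1)$ on a half-line. Exponential tilting in place of conditioning leads to the following procedures.

\begin{Definition}[tilted procedures]
For a fixed $\theta\ge0$ put
\[
h_\theta(x)=\exp(\theta x-\theta^2/2),\qquad \zeta_\theta=\max\{3/2,\;1+3\theta/2\}.
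\]
The tilted Bonferroni procedure is (\ref{eq:rule}) with $h=h_\theta$ and $\zeta=\zeta_\theta$. The tilted Holm procedure orders the statistics as $Z_{(1)}\ge\cdots\ge Z_{(m)}$ and rejects $H_{(1)},H_{(2)},\ldots$ for as long as
\[
Z_{(l)}\ge\zeta_\theta\qquad\text{and}\qquad p_{(l)}\sum_{j\ge l}h_\theta(Z_{(j)})\le\alpha .
\]
\end{Definition}

For $\theta=0$ and $\alpha\le0.05$ these are the procedures of Bonferroni and Holm (1979). In general $Eh_\theta(Z_j)=e^{\theta\mu_j}$. Some minimum $\zeta$ is needed because the count tends to zero when all statistics tend to $-\infty$. The restriction is mild: for $\theta=1$ and $\alpha=0.05$ it is redundant as soon as the count is at least 9.

\section{Arbitrary correlation with finitely many hypotheses}

\subsection{Bounded weights: a counterexample}

The counterexample of Ellis et al.\ has two hypotheses and needs $\lambda>1/2$. The underlying obstacle is more general.

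\begin{Proposition}\label{prop:bounded}
Let $h$ be a bounded weight. Let $m\ge2$, $\mu=0$ and $\rho_{ij}=-1/(m-1)$ for $i\ne j$. Then for every fixed $\zeta$ the procedure (\ref{eq:rule}) satisfies
\[
\liminf_{\alpha\to0}\frac{\FWER}{\alpha}\;\ge\;\frac{m}{h(\infty)+(m-1)h(-\infty)} .
\]
\end{Proposition}

Unless $h$ is constant we have $h(-\infty)<1$, and the bound exceeds one for large $m$. For the CBP with $\lambda<1$ the bound is $m\lambda$. Hence no bounded smoothing of the cut-off is valid for all levels and correlations, and no constant factor on the level repairs the CBP.

\subsection{Exponential weights}

Our first main result is that the exponential weight needs no correction. Put $S_\T=\sum_{j\in\T}h_\theta(Z_j)$.

\begin{theorem}\label{thm:exact}
For all $m$, $\mu$, $\Sigma$, $\theta\ge0$ and $\alpha>0$,
\[
\sum_{i\in\T}P\big(Z_i\ge\zeta_\theta,\;p_iS_\T\le\alpha\big)\;\le\;\alpha .
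\]
\end{theorem}

\begin{Corollary}\label{cor:holm}
For every correlation matrix, the expected number of false rejections of the tilted Bonferroni procedure is at most $\alpha$, and the tilted Holm procedure has $\FWER\le\alpha$.
\end{Corollary}

The proof conditions on the residuals of the regression of $Z$ on $Z_i$, a device also used by Fithian and Lei (2022). In our case the residuals appear only in the proof, so $\Sigma$ need not be known. The left-hand side becomes the mean of a random variable $V$, and $\alpha EV$ is bounded below by the mean of a quadratic form. After symmetrization this form is at least $V^2$ plus a positive semidefinite term, whence $\alpha EV\ge(EV)^2$. The symmetrization is modelled on the weighted forms of Tur\'an's theorem (Motzkin and Straus, 1965; Leinster and Meckes, 2016).

\section{The CBP under arbitrary correlation in large testing problems}

In Proposition~\ref{prop:bounded} the excess errors of the CBP occur when only one $p$-value is retained. We now show that a small number of retained $p$-values is the only source of trouble.

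\begin{Definition}[CBP with a floor]
Let $k\ge1$ be an integer and let $\Lambda\subseteq(0,1]$ be an interval, possibly a single point. The procedure $\mathrm{CBP}(\Lambda,k)$ rejects $H_i$ if
\[
p_i\le\frac{\alpha\lambda}{R(\lambda)\vee k}\qquad\text{for some }\lambda\in\Lambda .
\]
The supremum of its FWER over all $m$, $\mu$ and $\Sigma$ is denoted by $\FWER^*(\Lambda,k)$.
\end{Definition}

\subsection{The worst-case FWER}

\begin{theorem}\label{thm:cbp}
Let $\alpha\in(0,1)$ and $\inf\Lambda>0$. Then
\[
\lim_{k\to\infty}\FWER^*(\Lambda,k)=1-e^{-\alpha}.
\]
In particular there is a $k$, depending only on $\alpha$ and $\inf\Lambda$, such that $\mathrm{CBP}(\Lambda,k)$ has $\FWER\le\alpha$ for all $m$, $\mu$ and $\Sigma$.
\end{theorem}

The value $1-e^{-\alpha}$ is the limiting FWER of the classical Bonferroni procedure for independent uniform $p$-values. Thus neither dependence nor a data-driven choice of $\lambda$ costs anything in the limit. The theorem also covers the Holm version with divisor $(R(\lambda)-l+1)\vee k$ at step $l$, because at the first true hypothesis $R(\lambda)-l+1$ is at least the number of retained true hypotheses.

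The floor has no effect when $R(\lambda)\ge k$. This gives a result for the unmodified procedure.

\begin{Corollary}\label{cor:large}
Fix $\lambda$ and $\alpha$. Along any sequence of normal models in which $R(\lambda)\to\infty$ in probability, the CBP satisfies $\limsup\FWER\le1-e^{-\alpha}$.
\end{Corollary}

Unlike the asymptotic results of Ellis et al.\ and Zhao et al., Corollary~\ref{cor:large} needs neither convergence of $R(\lambda)/m$ nor a pattern in $\Sigma$. It allows strong common factors with loadings of both signs.

Theorem~\ref{thm:cbp} follows from a property of normal vectors that may be of separate interest.

\begin{Proposition}\label{prop:level}
Let $a,\lambda\in(0,1)$ and $0<A<-\log(1-a)$. Consider any sequence of normal models with $\mu\le0$, and in each of them let $z$ satisfy $P(\max_jZ_j\ge z)=a$. If $z\to\infty$, then
\[
P\big(R(\lambda)\le A\lambda/\Pb(z)\big)\to0 .
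\]
\end{Proposition}

It takes about $-\log(1-a)/\Pb(z)$ independent standard normal variables for the maximum to reach $z$ with probability $a$. The proposition says that any normal null model with the same quantile retains, with high probability, essentially at least as many $p$-values as those independent variables would. It is related in spirit to the multiple-peaks theorems for Gaussian fields (Ding, Eldan and Zhai, 2015). Here the level is fixed, the means may be unequal, and the constant is sharp.

\subsection{Two restrictions that cannot be dropped}

\begin{Proposition}\label{prop:limits}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] For each $\lambda<1$ there are marginally uniform $p$-values for which $\mathrm{CBP}(\{\lambda\},k)$ has $\FWER\ge1-\lambda$.
\item[(b)] For every $b>0$, with $W\sim N(0,1)$,
\[
\FWER^*((0,1],k)\ge1-E\exp\big(-\alpha\max\{1,e^{bW-b^2/2}\}\big).
\]
\end{enumerate}
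\end{Proposition}

By (a), normal marginal distributions are not enough for Theorem~\ref{thm:cbp}. By (b), $\lambda$ cannot be optimized over all of $(0,1]$. The bound in (b) is asymptotic to $2\Phi(b/2)\alpha$ as $\alpha\to0$, and it exceeds $0.064$ for $\alpha=0.05$ and $b=1$. It is already reached with positive equicorrelation that tends to zero.

\section{Power of the tilted Holm procedure}

Let $m_1$ be the number of false hypotheses. In the next result $m\to\infty$, while $\alpha$, $\Delta>0$ and $\varepsilon\in(0,1)$ are fixed.

\begin{Proposition}\label{prop:power}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\mu_j\le-\Delta$ for all $j\in\T$ and that $\log(1+m_1)=o(\log m)$. Let $\theta=\gamma z_{\alpha/m}$ with $0<\gamma<2/3$. Then, whatever the correlations, with probability tending to one the tilted Holm procedure rejects every $H_i$ with $Z_i\ge z_{\alpha/m}-\gamma\Delta+\varepsilon$.
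\item[(b)] Suppose that $m_0$ true hypotheses have $\mu_j=0$, with $\liminf m_0/m>0$, and that the other true hypotheses have $\mu_j\le-\Delta$. Suppose also that $m_1\le m^{1-\kappa}$ and $\sum_{i,j}(\rho_{ij})_+\le m^{2-\kappa}$ for some $\kappa>0$. Let $\theta\to\infty$ with $\theta^2=o(\log m)$. Then with probability tending to one the tilted Holm procedure rejects every $H_i$ with $p_i\le(1-\varepsilon)\alpha/m_0$.
\end{enumerate}
\end{Proposition}

In (a) the critical value falls by a fixed number of standard errors. For comparison, take independent null statistics with mean $-\Delta$. The CBP with fixed $\lambda$ then lowers the critical value only by $o(1)$, and an analyst who knew $\Delta$ would lower it by $\Delta+o(1)$. In (b) the procedure does as well as a Bonferroni correction that is told how many hypotheses lie on the boundary. The weak dependence in (b) is used for power only.

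Tilting also has a cost, because large statistics that have not yet been rejected receive large weights. Suppose that 10{,}000 true hypotheses have $\mu_j=-1.5$. Their expected contribution to the count is about 1054 for $\theta=1.5$, and about 1336 for the CBP with $\lambda=0.5$. One further statistic equal to 4 adds 131 to the first count and only 2 to the second. The tilted procedures are therefore best suited to problems with few false hypotheses among many true ones.

\section{Examples}

The variances in these examples are taken to be known.

\subsection{Example 1. Benchmarking against the overall average}

Suppose that $m$ organizations have independent normal scores with equal variance, and that we look for those whose expected score is below the average of all $m$. The standardized deviations have correlation $-1/(m-1)$. This is exactly the model of Proposition~\ref{prop:bounded}, so the CBP can fail in this application. Corollary~\ref{cor:holm} applies for every $m$, also with unequal variances or after a linear adjustment for case mix.

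\subsection{Example 2. Pairwise comparisons of ordered means}

Ellis et al.\ examine an ordering $\beta_1\le\cdots\le\beta_n$ by testing $\beta_i\le\beta_j$ for all $i<j$, and justify the CBP by asymptotics and simulation. In a balanced design the statistics for the pairs $(i,j)$ and $(j,l)$ have correlation $-1/2$. The tilted Holm procedure controls the FWER for every $n$, including unbalanced and repeated-measures designs.

\subsection{Example 3. Two-sided interval hypotheses}

Let $X_i\sim N(\beta_i,1)$ be jointly normal and consider the hypotheses $|\beta_i|\le d_i$. Apply the tilted Holm procedure to the $2m$ statistics $\pm X_i-d_i$, and reject an interval hypothesis if either of its two halves is rejected. The two halves have correlation $-1$, which is allowed. With probability at least $1-\alpha$ there is neither a false rejection nor a rejection in the wrong direction. A parameter $\beta_i=0$ contributes on average only $2e^{-\theta d_i}$ to the count.

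\section{Discussion}

In the normal model, inflated $p$-values can be exploited without giving up the validity of the Bonferroni procedure under arbitrary correlation. With an exponential weight this holds for every number of hypotheses. With the original cut-off it holds once enough $p$-values are retained, and the cut-off may then be tuned on the data within a fixed range.

The two results have different practical status. Theorem~\ref{thm:exact} is explicit and can be applied as it stands. Our proof of Theorem~\ref{thm:cbp} does not give a useful numerical value of $k$, and finding the smallest valid floor at conventional levels would be worthwhile. We have not studied the unmodified CBP with few retained $p$-values under positive correlation, which is part of the conjecture of Ellis et al. Further questions are whether Theorem~\ref{thm:exact} has an exact analogue for $t$-statistics, and whether $\theta$ can be chosen from the data.

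\appendix
\section{Proofs}

The hazard rate $\varphi(x)/\Pb(x)$ is increasing and exceeds $x$. Hence, for $x\le y$ and $\delta\ge0$,
\begin{equation}\label{eq:tail}
\frac{\Pb(y+\delta)}{\Pb(x+\delta)}\le\frac{\Pb(y)}{\Pb(x)}\le\exp\Big(-\frac{y^2-x^2}{2}\Big).
\end{equation}

\subsection{Exponential weights}

In this subsection $\zeta=\zeta_\theta$. Note that $\zeta\ge3/2$ and $\zeta-\theta\ge\max\{7/6,\,1+\theta/2\}$.

\begin{lemma}\label{lem:pair}
Let $b_1,b_2\ge\zeta$, $\delta_1,\delta_2\ge0$ and $|r|\le\theta$. Put
\begin{equation}\label{eq:L}
L_{ij}=\frac{\Pb(b_i)}{\Pb(b_j)}\exp\big\{\zeta\delta_i-\theta\delta_j+r(b_i-\theta)-r^2/2\big\}.
\end{equation}
Then $\tfrac12(L_{12}+L_{21})\ge1+r\min\{b_1-\theta,\,b_2-\theta\}$.
\end{lemma}

\begin{proof}
By symmetry assume $d=b_2-b_1\ge0$. Put $s=b_1-\theta$ and $\ell=\log\{\Pb(b_1)/\Pb(b_2)\}$. By (\ref{eq:tail}), $\ell\ge b_1d$. We have
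\[
\tfrac12(L_{12}+L_{21})=e^{rs-r^2/2}\cdot\tfrac12(e^A+e^B),
\]
where $A=\ell+\zeta\delta_1-\theta\delta_2$ and $B=-\ell+rd+\zeta\delta_2-\theta\delta_1$.

First let $r\ge0$. Then $A+B\ge0$, so $\frac12(e^A+e^B)\ge1$. The function $e^x/(1+x)$ increases on $[0,\infty)$, and $s\ge1+r/2$. Therefore
\[
\frac{e^{rs-r^2/2}}{1+rs}\ge\frac{e^r}{1+r+r^2/2}\ge1,
\]
which gives the claim.

Now let $r<0$ and put $y=|r|s$. The claim is trivial if $y\ge1$, so assume $y<1$. Then $|r|<1$. Put $\gamma=|r|/b_1$. Since $\gamma\theta\le|r|<\zeta-\theta$,
\[
(1+\gamma)A+B=(\gamma\ell-|r|d)+\{(1+\gamma)\zeta-\theta\}\delta_1+\{\zeta-(1+\gamma)\theta\}\delta_2\ge0 .
\]
Thus $wA+(1-w)B\ge0$ for $w=(1+\gamma)/(2+\gamma)$. Concavity of the logarithm and the bound $\log x\le x-1$ give
\begin{align*}
\log\tfrac12(e^A+e^B)&\ge wA+(1-w)B-w\log(2w)-(1-w)\log(2-2w)\\
&\ge-(2w-1)^2\ge-\gamma^2/4\ge-r^2/9 .
\end{align*}
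Finally $r^2\le\frac{36}{49}y^2$, because $s\ge7/6$. Hence
\[
\log\tfrac12(L_{12}+L_{21})\ge-y-\tfrac{11}{18}r^2\ge-y-\tfrac12y^2\ge\log(1-y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The statement involves only true hypotheses, so assume that all hypotheses are true. Put
\[
\delta_i=-\mu_i\ge0,\qquad X_i=Z_i+\delta_i,\qquad u_i=h_\theta(X_i),\qquad \xi_{ij}=X_j-\rho_{ij}X_i .
\]
The vector $\xi_i=(\xi_{i1},\ldots,\xi_{im})$ is independent of the standard normal variable $X_i$. Define
\[
g_i(x)=\Pb(x-\delta_i)\sum_jh_\theta(\xi_{ij}+\rho_{ij}x-\delta_j),
\]
so that $g_i(X_i)=p_iS_\T$. For $x\ge\zeta+\delta_i$ the derivative of $\log g_i$ is at most $\theta-\zeta<0$. Hence there is a smallest $b_i\ge\zeta+\delta_i$ with $g_i(b_i)\le\alpha$. It is a function of $\xi_i$, and
\[
\{Z_i\ge\zeta,\;p_iS_\T\le\alpha\}=\{X_i\ge b_i\}.
\]
Put $q_i=\Pb(b_i)$ and $V=\sum_iq_iu_i$. By independence, $P(X_i\ge b_i)=Eq_i=E(q_iu_i)$. We must therefore show that $EV\le\alpha$.

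By (\ref{eq:tail}), $\Pb(b_i-\delta_i)\ge q_ie^{\zeta\delta_i}$. So $g_i(b_i)\le\alpha$ implies
\begin{equation}\label{eq:boundary}
\alpha\ge q_i\sum_ju_j\exp\{\zeta\delta_i-\theta\delta_j+\theta\rho_{ij}(b_i-X_i)\}.
\end{equation}
Since $u_iu_j=\exp\{\theta(1+\rho_{ij})X_i+\theta\xi_{ij}-\theta^2\}$, the normal moment generating function gives
\begin{equation}\label{eq:mgf}
E\big(u_iu_je^{-\theta\rho_{ij}X_i}\,\big|\,\xi_i\big)=E(u_iu_j\,|\,\xi_i)\exp\{-\theta^2\rho_{ij}-\theta^2\rho_{ij}^2/2\}.
\end{equation}
Multiply (\ref{eq:boundary}) by $q_iu_i$, take expectations using (\ref{eq:mgf}), and sum over $i$. All terms are nonnegative, and we obtain
\[
\alpha\,EV\ge E\sum_{i,j}(q_iu_i)(q_ju_j)L_{ij},
\]
where $L_{ij}$ is given by (\ref{eq:L}) with $r=\theta\rho_{ij}$. The double sum is unchanged if $L_{ij}$ is replaced by $\frac12(L_{ij}+L_{ji})$. By Lemma~\ref{lem:pair}, which also covers $i=j$, it is at least
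\[
V^2+\theta\sum_{i,j}(q_iu_i)(q_ju_j)\,\rho_{ij}\min\{b_i-\theta,\,b_j-\theta\}.
\]
For each outcome, the matrix of minima is the covariance matrix of a Brownian motion at the positive times $b_i-\theta$. Its entrywise product with $\Sigma$ is positive semidefinite by the Schur product theorem, so the last sum is nonnegative. Thus $\alpha EV\ge EV^2\ge(EV)^2$. As $EV\le m$ is finite, $EV\le\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holm}]
The count of the tilted Bonferroni procedure is at least $S_\T$, which gives the first claim. If the tilted Holm procedure makes an error, it rejects the first true hypothesis in the ordering. At that step its count is also at least $S_\T$, so one of the events in Theorem~\ref{thm:exact} occurs.
\end{proof}

\subsection{Two inequalities for normal vectors}

Both inequalities use the following standard fact.

\begin{lemma}\label{lem:psd}
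For every positive semidefinite matrix $\Gamma$ there is a probability vector $v$ such that all entries of $\Gamma v$ are nonnegative.
\end{lemma}

\begin{proof}
Let $v$ minimize $v'\Gamma v$ over probability vectors. Differentiating towards the $j$-th vertex gives $(\Gamma v)_j\ge v'\Gamma v\ge0$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $Y_1,\ldots,Y_n$ be jointly normal with means at most $-L\le0$ and variances at most $\sigma^2\in(0,1]$. Let $b\ge0$, $u\ge b+2$ and $K\ge0$. Then
\[
P\Big(\max_jY_j\ge u,\;\sum_j(Y_j-b+1)_+\le K\Big)\le2K\exp\Big\{-\frac{u^2-b^2}{2\sigma^2}-L(u-b)\Big\}.
\]
\end{lemma}

\begin{proof}
A coordinate with variance zero is below $u$, and deleting it can only enlarge the event. So assume that all variances are positive. Write $g(y)=(y-b+1)_+$, and let $\kappa\le e^{-2}$ be the exponential factor in the bound. By (\ref{eq:tail}), $P(Y_i\ge u)\le\kappa P(Y_i\ge b)$. Therefore
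\[
P(Y_i\ge u)\le2\kappa P(b\le Y_i<u)\le2\kappa E\big(g(Y_i)\mathbf 1\{Y_i<u\}\big).
\]

Let $\Gamma$ be the covariance matrix of $Y$, with columns $\Gamma_i$, and consider the convex set $\mathcal C=\{y:\sum_jg(y_j)\le K\}$. Let $F_i$ be the event that the line $\{Y+s\Gamma_i:s\in\mathbb R\}$ contains a point of $\mathcal C$ whose $i$-th coordinate is at least $u$. The line depends only on $Y-\Gamma_iY_i/\Gamma_{ii}$, so $F_i$ is independent of $Y_i$. Let $I$ be the random set of those $i$ for which $F_i$ occurs and $Y_i<u$. The probability in the lemma is at most
\[
\sum_iP(Y_i\ge u)P(F_i)\le2\kappa\,E\sum_{i\in I}g(Y_i).
\]

It remains to show that $\sum_{i\in I}g(Y_i)\le K$ for every outcome with $I$ nonempty. For each $i\in I$ there is $s_i>0$ with $Y+s_i\Gamma_i\in\mathcal C$. Lemma~\ref{lem:psd}, applied to a principal submatrix, gives a probability vector $v$ supported on $I$ with $(\Gamma v)_j\ge0$ for all $j\in I$. Average the points $Y+s_i\Gamma_i$ with weights proportional to $v_i/s_i$. This shows that $Y+t\Gamma v\in\mathcal C$ for some $t>0$. As $g$ is nonnegative and nondecreasing,
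\[
\sum_{j\in I}g(Y_j)\le\sum_{j\in I}g\big(Y_j+t(\Gamma v)_j\big)\le K .\qedhere
\]
\end{proof}

The next lemma is an approximate one-sided version of the inequality of \v Sid\'ak (1967). It is close to the nonsymmetric correlation inequality of Szarek and Werner (1999), and centred truncated exponentials are used for a similar purpose by Mulgund (2026). We give a direct proof of the form we need.

\begin{lemma}\label{lem:sidak}
Let $X_1,\ldots,X_n$ be jointly normal with mean 0 and variance 1, and let $b_1,\ldots,b_n\ge2$. Then
\[
P(X_j\le b_j\text{ for all }j)\ge\prod_j\Phi(b_j-b_j^{-2}).
\]
\end{lemma}

\begin{proof}
Let $G$ be the event on the left, which has positive probability. Let $G_i$ be the same event without the $i$-th constraint. By induction it suffices to find one $i$ with $P(G)\ge\Phi(b_i-b_i^{-2})P(G_i)$.

Take $v$ as in Lemma~\ref{lem:psd} for the covariance matrix of $X$, and put $Y=v'X$. If $Y$ is not identically zero, then every $X_j$ has a nonnegative regression coefficient on $Y$. Given the residuals, $\mathbf 1_G$ is then nonincreasing in $Y$. In either case $E(Y\mathbf 1_G)\le0$, so there is an $i$ with $E(X_i\mathbf 1_G)\le0$.

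Put $b=b_i$ and $\nu=b^{-2}$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so
\[
F(x)=e^{-\nu x}P(G_i\,|\,X_i=x)
\]
is log-concave. Given $G_i$, the density of $X_i$ is proportional to $F(x)\varphi(x-\nu)$.

Let $Q$ be $N(\nu,1)$ conditioned on $(-\infty,b)$, and put $\bar F=\int F\,dQ>0$. The mean of $Q$ is
\[
\nu-\frac{\varphi(b-\nu)}{\Phi(b-\nu)}\ge b^{-2}-2\varphi(b-\tfrac14)>0,
\]
because $2b^2\varphi(b-\frac14)$ decreases on $[2,\infty)$ and is below $0.7$ at $b=2$. By the choice of $i$ we have $\int xF\,dQ\le0$. Hence
\begin{equation}\label{eq:cov}
\int x\,\{F(x)-\bar F\}\,dQ(x)<0 .
\end{equation}

Suppose that $F(x_0)>\bar F$ for some $x_0\ge b$. The set $\{F>\bar F\}$ is an interval containing $x_0$. It cannot contain all of $(-\infty,b)$, so its left endpoint $x_1$ is finite. Then $(x-x_1)\{F(x)-\bar F\}\ge0$ for all $x<b$, and integrating this contradicts (\ref{eq:cov}). Therefore $F\le\bar F$ on $[b,\infty)$, and
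\[
P(G\,|\,G_i)=\frac{\bar F\,\Phi(b-\nu)}{\bar F\,\Phi(b-\nu)+\int_b^\infty F(x)\varphi(x-\nu)\,dx}\ge\Phi(b-\nu).\qedhere
\]
\end{proof}

\subsection{Large testing problems}

For an index set $B$ write $M_B=\max_{j\in B}Z_j$, with $M_\emptyset=-\infty$, and let $M$ be the maximum over all indices. We use two classical facts. First, $\var(M_B)\le1$ for nonempty $B$, by the Gaussian Poincar\'e inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3). Second, the derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett, 1954), which gives
\begin{equation}\label{eq:plackett}
\big|\mathrm{cov}(\mathbf 1\{Z_i\ge c\},\mathbf 1\{Z_j\ge c\})\big|\le\frac{\arcsin|\rho_{ij}|}{2\pi}\le|\rho_{ij}| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Put $c=z_\lambda$. Since $P(M<z)=1-a$, Chebyshev's inequality gives $EM\le z+(1-a)^{-1/2}$, and then $P(M>2z)\to0$. Suppose that the proposition is false. Along a subsequence, the event
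\[
D=\{R(\lambda)\le A\lambda/\Pb(z),\;M\le2z\}
\]
then has probability at least some $\eta>0$. All limits below are taken along this subsequence. On $D$ we have, for $z\ge|c|$,
\[
\sum_j(Z_j-c)_+\le K:=3zA\lambda/\Pb(z)=O(z^2e^{z^2/2}).
\]

\emph{Step 1: two kinds of index sets rarely reach $z$.} Fix $\delta\in(0,1)$ and put
\[
C=\delta^{-1/2}+2\eta^{-1/2},\qquad u=z-2C,\qquad b=|c|+C+1 .
\]
Suppose that $P(M_B\ge z)\ge\delta$ for some set $B$. By Chebyshev's inequality $EM_B\ge z-\delta^{-1/2}$, and so $P(M_B<z-C)\le\eta/4$. Let $Y_j$, $j\in B$, be any variables with $P(\max_{j\in B}|Y_j-Z_j|>C)\le\eta/4$. Removing these two exceptional events from $D$ gives
\begin{equation}\label{eq:lower}
P\Big(\max_{j\in B}Y_j\ge u,\;\sum_{j\in B}(Y_j-b+1)_+\le K\Big)\ge\eta/2 .
\end{equation}

First take $B=B_0=\{j:\mu_j<-L\}$ with $L=2C+1$, and $Y_j=Z_j$. Lemma~\ref{lem:convex} with $\sigma=1$ bounds the left-hand side of (\ref{eq:lower}) by $O(z^2e^{-z})$, which tends to zero. Hence, eventually,
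\begin{equation}\label{eq:deep}
P(M_{B_0}\ge z)<\delta .
\end{equation}

Next fix $\varepsilon\in(0,1)$. For $1\le i\le m$ take $B=B_i=\{j:|\rho_{ij}|\ge\varepsilon\}$ and $Y_j=Z_j-\rho_{ij}(Z_i-\mu_i)$. This choice is allowed, because $P(|Z_i-\mu_i|>C)\le\eta/4$. These $Y_j$ have nonpositive means and variances at most $1-\varepsilon^2$. Lemma~\ref{lem:convex} bounds the left-hand side of (\ref{eq:lower}) by
\[
2K\exp\Big\{-\frac{u^2-b^2}{2(1-\varepsilon^2)}\Big\},
\]
which does not depend on $i$ and tends to zero. Hence, eventually, $P(M_{B_i}\ge z)<\delta$ for all $i$.

Let $a_j$ be the probability that $M\ge z$ and that $j$ is the smallest index attaining $M$. Then $\sum_ja_j=a$, and $\sum_{j\in B}a_j\le P(M_B\ge z)$ for every $B$. So eventually $\sum_ja_j|\rho_{ij}|\le\varepsilon+\delta$ for all $i$. The $a_j$ do not depend on $\varepsilon$ and $\delta$, which were arbitrary. Therefore
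\begin{equation}\label{eq:overlap}
\sum_{i,j}a_ia_j|\rho_{ij}|\to0 .
\end{equation}

\emph{Step 2: a concentrated lower bound for $R(\lambda)$.} Fix $\delta$ again, with $L$ and $B_0$ as above. For $j\notin B_0$ put $\pi_j=P(Z_j\ge z)$ and $w_j=\min\{\pi_j,a_j/\delta\}$, and define
\[
U=\sum_{j\notin B_0}w_j\,\frac{\mathbf 1\{Z_j\ge c\}}{P(Z_j\ge c)} .
\]
By (\ref{eq:tail}), $\pi_j/P(Z_j\ge c)\le\Pb(z)/\lambda$. Thus $U\le R(\lambda)\Pb(z)/\lambda$, and so $U\le A$ on $D$. By (\ref{eq:plackett}) and (\ref{eq:overlap}),
\[
\var(U)\le\frac{1}{\delta^2\,\Pb(c+L)^2}\sum_{i,j}a_ia_j|\rho_{ij}|\to0 .
\]
Since $P(D)\ge\eta$, it follows that
\begin{equation}\label{eq:mass}
\sum_{j\notin B_0}w_j=EU\le A+o(1).
\end{equation}

\emph{Step 3: the contradiction.} Let $J=\{j\notin B_0:w_j=\pi_j\}$. Apply Lemma~\ref{lem:sidak} to the variables $Z_j-\mu_j$, $j\in J$, with thresholds $z-\mu_j\ge z$. Because $-\log\Phi(x-x^{-2})\sim\Pb(x)$ as $x\to\infty$, the lemma and (\ref{eq:mass}) give
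\[
\sum_{j\in J}a_j\le P(M_J\ge z)\le1-\exp\Big\{-(1+o(1))\sum_{j\in J}\pi_j\Big\}\le1-e^{-A}+o(1).
\]
For $j$ outside $B_0\cup J$ we have $a_j=\delta w_j$. Adding the three groups of indices, and using (\ref{eq:deep}) and (\ref{eq:mass}), we find
\[
a\le1-e^{-A}+\delta+\delta A+o(1).
\]
As $\delta$ was arbitrary, $a\le1-e^{-A}$. This contradicts the choice of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cbp}]
For the lower bound, fix $k$ and $\lambda\in\Lambda$, take independent uniform $p$-values, and let $m\to\infty$. Then $R(\lambda)/m\to\lambda$ in probability, and $m\min_ip_i$ converges to a standard exponential variable. Hence $\FWER^*(\Lambda,k)\ge1-e^{-\alpha}$ for every $k$.

For the upper bound, note that deleting the false hypotheses can only decrease each $R(\lambda)$. So for each $k$ there is a model with $\mu\le0$ whose FWER is within $1/k$ of $\FWER^*(\Lambda,k)$. Fix $a\in(1-e^{-\alpha},1)$ and $A\in(\alpha,-\log(1-a))$. The distribution of $M$ is continuous, so in the $k$-th model we can choose $z$ with $P(M\ge z)=a$.

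Any rejection implies $M\ge z_{\alpha/k}$. For those $k$ with $z\le z_{\alpha/k}$, the FWER is therefore at most $a$. Along the remaining $k$, if there are infinitely many, $z\to\infty$ and Proposition~\ref{prop:level} applies. Choose $0<\lambda_0<\inf\Lambda$, and consider the finitely many points $\lambda_l=\lambda_0(A/\alpha)^l$, $l\ge0$, that are below 1. With probability tending to one, $R(\lambda_l)>A\lambda_l/\Pb(z)$ at all these points. Each $\lambda\in\Lambda$ lies in some interval $[\lambda_l,\lambda_lA/\alpha]$, so on that event
\[
R(\lambda)\ge R(\lambda_l)>\alpha\lambda/\Pb(z)\qquad\text{for all }\lambda\in\Lambda .
\]
A rejection then implies $M\ge z$, and the FWER is at most $a+o(1)$. Thus $\limsup_k\FWER^*(\Lambda,k)\le a$. Now let $a$ decrease to $1-e^{-\alpha}$.

The last assertion follows by applying the limit to the interval $[\inf\Lambda,1]$, since $1-e^{-\alpha}<\alpha$.
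\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
For every $k$ the FWER of the CBP is at most $\FWER^*(\{\lambda\},k)+P(R(\lambda)<k)$. Take the upper limit along the sequence, and then let $k\to\infty$.
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $N>h(\infty)+(m-1)h(-\infty)$, and choose $x_0$ with $h(\infty)+(m-1)h(x_0)\le N$. For small $\alpha$ the $m$ events
\[
\{Z_i\ge z_{\alpha/N},\;Z_j\le x_0\text{ for all }j\ne i\}
\]
are disjoint, and each implies a false rejection. Given $Z_i=x$, the other statistics have mean $-x/(m-1)$ and variance at most one. Each event therefore has probability $(1-o(1))\alpha/N$ as $\alpha\to0$. Hence $\liminf\FWER/\alpha\ge m/N$ for every such $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Let $t=\alpha\lambda/k$ and $m\ge1/t$. On an event of probability $1-\lambda$, pick one index at random, draw its $p$-value uniformly from $(0,t)$, and draw the others uniformly from $(\lambda,1)$. A rejection then occurs. This event contributes a density of at most one to each marginal distribution. On its complement the $p$-values can therefore be drawn so that every marginal distribution is uniform.

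(b) Let $Z_j=\sqrt\rho\,W+\sqrt{1-\rho}\,\epsilon_j$, with $W,\epsilon_1,\ldots,\epsilon_m$ independent standard normal and $\rho=b^2/z_{1/m}^2$. Put $\omega=e^{bW-b^2/2}$. Given $W$, the $p$-values are independent, and for each $t>0$
\[
mP(p_j\le t/m\,|\,W)=m\Pb\Big(\frac{z_{t/m}-\sqrt\rho\,W}{\sqrt{1-\rho}}\Big)\to t\omega\qquad(m\to\infty).
\]
Hence $(mp_{(1)},mp_{(k)})$ converges in distribution to $(\tau_1,\tau_k)/\omega$, where $\tau_1<\tau_2<\cdots$ are the points of a unit-rate Poisson process independent of $W$. The choices $\lambda=1$ and $\lambda=p_{(k)}$ give
\[
\FWER^*((0,1],k)\ge P\big(\tau_1<\alpha\max\{\omega,\tau_k/k\}\big).
\]
The left-hand side is nonincreasing in $k$. The right-hand side tends to the stated bound as $k\to\infty$, because $\tau_k/k\to1$.
\end{proof}

\subsection{Power}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
At a step with $Z_{(l)}=x$, the count of the tilted Holm procedure is at most $S_\T+m_1h_\theta(x)$. Both $\Pb$ and $\Pb h_\theta$ decrease on $[\theta,\infty)$. So the procedure rejects every $H_i$ with $Z_i\ge z$, provided that $z\ge\zeta_\theta$ and
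\begin{equation}\label{eq:power}
\Pb(z)\{S_\T+m_1h_\theta(z)\}\le\alpha .
\end{equation}

(a) Take $z=z_{\alpha/m}-\gamma\Delta+\varepsilon$. Eventually $z\ge\zeta_\theta$, because $\gamma<2/3$. Moreover,
\begin{align*}
\Pb(z)ES_\T&\le\Pb(z)\,me^{-\theta\Delta}=O\big(\exp(-\varepsilon z_{\alpha/m})\big),\\
\Pb(z)\,m_1h_\theta(z)&\le m_1e^{-(z-\theta)^2/2}\le m^{-(1-\gamma)^2+o(1)} .
\end{align*}
By Markov's inequality, (\ref{eq:power}) holds with probability tending to one.

(b) Define $z$ by $\Pb(z)=(1-\varepsilon)\alpha/m_0$. Then $z\sim\sqrt{2\log m}$, so eventually $z\ge\zeta_\theta$, and $m_1h_\theta(z)\le m^{1-\kappa+o(1)}$. Also $ES_\T=m_0+o(m)$, and
\[
\var(S_\T)=\sum_{i,j\in\T}e^{\theta(\mu_i+\mu_j)}\big(e^{\theta^2\rho_{ij}}-1\big)\le e^{\theta^2}\sum_{i,j}(\rho_{ij})_+=o(m^2).
\]
The left-hand side of (\ref{eq:power}) therefore converges in probability to $(1-\varepsilon)\alpha$.
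\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78, 119--157.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, L.-Y. and Szroeter, J. (2014). Testing multiple inequality hypotheses: a smoothed indicator approach. \emph{J. Econometrics} 178, 678--693.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Rev. Econ. Stud.} 86, 1867--1900.
\item Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Rev. Econ. Stud.} 90, 201--228.
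\item Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 3468--3493.
\item Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79. arXiv:1801.00141.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
\item Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.} 6, 65--70.
\item Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. \emph{Entropy} 18, 88.
\item Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\item Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
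\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Romano, J. P., Shaikh, A. M. and Wolf, M. (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica} 82, 1979--2002.
\item Seo, K., Lim, J., Choi, H. and Jeong, J. (2025). Multiple testing of one-sided hypotheses with conservative $p$-values. arXiv:2512.24588.
\item \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\item Szarek, S. J. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. \emph{J. Multivariate Anal.} 68, 193--211.
\item Tian, J. and Ramdas, A. (2019). ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. \emph{Advances in Neural Information Processing Systems} 32.
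\item Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114, 1291--1304.
\end{list}

\end{document}
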